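# Semidefinite extended formulations for convex envelopes over boxes: all cubics, almost no quartics in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Ballerstein and Michaels described the convex envelopes of two classes of functions over a box by passing to an extended space. We study how far exact descriptions of this kind can reach. The envelope of every polynomial of degree at most three has a semidefinite extended formulation. For every degree $d\ge4$ and every number of variables $n\ge119$, there is a nonempty open set of polynomials whose envelopes have no such formulation of any size. This remains true if exponential cones, power cones, and convex rational inequalities whose denominators are products of affine functions are admitted. For fixed $d\ge4$ and independent standard Gaussian coefficients, the probability that the envelope over $[0,1]^n$ or $[-1,1]^n$ has such a formulation tends to zero as $n\to\infty$. The proofs show that rescaled pieces of these envelopes converge to moment bodies, and that this property survives perturbation.

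**Keywords** Convex envelope · Extended formulation · Spectrahedral shadow · Random polynomial · Moment body

## 1 Introduction

Global optimization methods replace a nonconvex function $f$ on a box $[l,u]\subseteq\mathbf R^n$ by convex underestimators. The largest of these is the convex envelope $\operatorname{vex}_{[l,u]}[f]$. For continuous $f$, its epigraph is the closed convex set

$$E_f:=\operatorname{conv}\{(x,\mu)\mid x\in[l,u],\ \mu\ge f(x)\}.$$

Formulas for $E_f$ in the original variables are rare and tend to split into many cases [11,13].

Ballerstein and Michaels [5] avoided these cases by adding variables. Their functions $f(x,y)$ are component-wise concave in $x$. At each vertex of the $x$-box they are convex or concave in a scalar $y$ (Class 1), or convex in a vector $y$ (Class 2). The set $E_f$ is then the projection of a set given by linear constraints and one convex inequality. For polynomial $f$, this inequality is rational, and its denominator is a product of affine functions.

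This raises the question of whether enough additional variables make every polynomial envelope explicit, at least after an arbitrarily small change of the coefficients. We show that they do not, even for a broad notion of "explicit".

Fix any o-minimal structure on the real field [8], and call its sets and maps *tame*. The reader may think of the structure generated by the exponential function [22]. It contains all semialgebraic sets, the exponential cone, and all power cones.

**Definition 1** Let $r\ge1$. A convex set $L\subseteq\mathbf R^N$ is *elementary of width $r$* if

$$L=\{z\in G\mid \Phi_j(z)\le0\ \text{for all } j\},\qquad G=\{z\mid A(z)\succeq0,\ B_i(z)\in C_i\ \text{for all } i\},$$

with finitely many indices $i,j$, where

- (a) $A$ is an affine map into the symmetric matrices of some size;
- (b) each $B_i:\mathbf R^N\to\mathbf R^r$ is affine, and each $C_i\subseteq\mathbf R^r$ is convex and tame;
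- (c) each $\Phi_j$ is a polynomial divided by a product of affine functions that are positive on $G$, and $\Phi_j$ is convex on $G$.

An *explicit extended formulation of width $r$* for a closed convex set $E$ consists of such a set $L$ and an affine map $\pi$ with $E=\operatorname{cl}\pi(L)$.

There is no bound on $N$, the number of constraints, the matrix size, or the degrees. Width 1 includes all semidefinite formulations, as well as the formulations of [5] for polynomial $f$. Width 3 also admits exponential and power cones.

Our results are as follows.

- For every polynomial of degree at most three, $E_f$ has a semidefinite extended formulation (Theorem 1).
- For $d\ge4$ and $n\ge119$, there is a nonempty open set of polynomials of degree at most $d$ for which $E_f$ has no explicit extended formulation of width 5. The same holds for every fixed width when $n$ is large enough (Theorem 4).
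- For fixed $d\ge4$ and fixed width, the probability that a Gaussian random polynomial on $[0,1]^n$ or $[-1,1]^n$ has such a formulation tends to zero as $n\to\infty$ (Theorem 5).
- In the same random model, with probability tending to one, any prescribed compact convex semialgebraic set is an affine image of a face of a limit of rescaled pieces of $E_f$ (Corollary 1).

The closest earlier work is Scheiderer's disproof [18] of the conjecture of Helton and Nie [10] that all convex semialgebraic sets have semidefinite extended formulations. Further counterexamples appear in [7,9]. These results yield individual bad envelopes: one takes a sum of squares whose zero set has a bad convex hull, so that this hull is a face of $E_f$. An arbitrarily small perturbation of $f$ can destroy that face. Results for data in general position point in the opposite direction. Smooth convex bodies of positive curvature have conic formulations [10,20], and Lasserre's hierarchy converges finitely for generic polynomial programs satisfying the archimedean condition [14]. To our knowledge, no open set of polynomials with non-representable envelopes was known.

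The reason for the failure is that $E_f$ encodes the minimization of $f+a$ for all affine functions $a$ at once. In high dimension, these functions supply enough parameters to cancel a perturbation to high order at one point. The destroyed face is then replaced by an equally complicated limit at that point, and explicit formulations pass to such limits. The underlying principle, that degenerate critical points persist in families with enough parameters, is classical in singularity theory [2].

Section 2 treats degree three. Section 3 shows that certain limits exclude explicit formulations. Section 4 produces these limits for open sets of functions and for random polynomials. Section 5 applies the method to the molecular distance geometry problem, the test problem of [5]. Two calculus lemmas are proved in the Appendix. All boxes are full-dimensional, and all results concern exact formulations.

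## 2 RLT-based formulations for polynomials of degree three

Let $f$ have degree at most three. For a nonempty face $F$ of $[l,u]$, let $x_F$ be the vector of its free variables and put $v_F=(1,x_F)$. Let $H_F(x_F)$ be the Hessian of $f|_F$, which is affine in $x_F$.

As in the Reformulation–Linearization Technique (RLT) [21], we introduce one variable for each monomial in $x_F$ of degree at most three, including the constant monomial. These variables define a linear functional $\Lambda_F$ on the polynomials of degree at most three on $F$. We apply it entrywise to vectors and matrices.

**Theorem 1** *Let $f$ be a polynomial of degree at most three. Then $(\xi,\mu)\in E_f$ if and only if there are functionals $\Lambda_F$, one for each of the $3^n$ faces, with*

$$\sum_F\Lambda_F(1)=1,\qquad \sum_F\Lambda_F(x)=\xi,\qquad \sum_F\Lambda_F(f)\le\mu,$$

*such that, for every face $F$ and each of its free variables $x_i$,*

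$$\Lambda_F(v_Fv_F^\top)\succeq0,\qquad \Lambda_F(v_Fv_F^\top\otimes H_F)\succeq0,\qquad \Lambda_F\big((x_i-l_i)(u_i-x_i)\big)\ge0.\tag{1}$$

*Proof* An extreme point of $E_f$ has the form $(\xi,f(\xi))$ with $f(\xi)=\operatorname{vex}_{[l,u]}[f](\xi)$. Let $F$ contain $\xi$ in its relative interior. Then $H_F(\xi_F)\succeq0$, since otherwise a short chord would pass below $(\xi,f(\xi))$. Evaluation at $\xi$ on this face, together with zero on all other faces, solves the system. As $E_f$ is generated by its extreme points and the upward ray, every point of $E_f$ extends to a solution.

For the converse, fix a face and omit its index. We use the following identity for cubics, which also underlies the semidefinite programs of Ahmadi and Zhang [1]:

$$f(x)=f(\bar x)+\nabla f(\bar x)^\top(x-\bar x)+\tfrac13(x-\bar x)^\top H(\bar x)(x-\bar x)+\tfrac16(x-\bar x)^\top H(x)(x-\bar x).\tag{2}$$

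The last term has the form $c^\top(vv^\top\otimes H)c$ for a constant vector $c$, so $\Lambda$ is nonnegative on it.

Suppose $\lambda:=\Lambda(1)>0$, and put $\bar x=\Lambda(x)/\lambda$. The first and third conditions in (1) give $\bar x\in F$. The second gives $H(\bar x)=\Lambda(H)/\lambda\succeq0$. Applying $\Lambda$ to (2) yields $\Lambda(f)\ge\lambda f(\bar x)$.

If $\lambda=0$, the first and third conditions force $\Lambda$ to vanish on all polynomials of degree at most two. Then (2) gives $\Lambda(f)\ge0$. Summing over the faces proves $(\xi,\mu)\in E_f$. □

## 3 Limits of extended formulations

Convergence of sets refers to the Hausdorff distance. We use three facts about tame sets.

- **(T1)** A surjective tame map has a tame right inverse [8, Ch. 6].
- **(T2)** For every integer $\kappa$, a tame map on a nonempty open set is $C^\kappa$ on some nonempty open subset [8, Ch. 7].
- **(T3)** The limit of a convergent sequence of members of a tame family of compact sets is tame [12].

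### 3.1 Passing to the limit

**Definition 2** A compact set $K$ is a *local limit* of a closed convex set $E$ if $T_\nu(E\cap Q_\nu)\to K$ for some affine maps $T_\nu$ and polyhedra $Q_\nu$ with the following properties. Each $E\cap Q_\nu$ is compact. The number of inequalities defining $Q_\nu$ is bounded, and for each $\nu$ some point of $E$ satisfies all of them strictly.

*Remark 1* If $F$ is a face of $[l,u]$, then every local limit of $E_{f|_F}$ is a local limit of $E_f$. To see this, let $\lambda$ be an affine function that is nonnegative on the box and vanishes there exactly on $F$. Extend $Q_\nu$ and $T_\nu$ so that they do not depend on the fixed coordinates. The sets $E_f\cap Q_\nu\cap\{\lambda\le\tau\}$ are compact, because $Q_\nu$ contains no upward ray. They decrease to $E_{f|_F}\cap Q_\nu$ as $\tau\downarrow0$, so it suffices to choose $\tau=\tau_\nu>0$ small enough.

Call an elementary set *regular* if it is bounded, all $C_i$ are open, and

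$$A(0)=I,\qquad B_i(0)\in C_i,\qquad \Phi_j(0)<0\qquad\text{for all } i,j.$$

The next proof normalizes formulations by John's theorem, as was done for semidefinite formulations in [4].

**Proposition 1** *Let $L$ be elementary of width $r$. Let $Q_\nu$ be polytopes with a bounded number of defining inequalities such that every $L\cap Q_\nu$ has dimension $p$. Suppose that $\pi_\nu(L\cap Q_\nu)$ converges to a compact set $K$, where the $\pi_\nu$ are affine. Then $K=\pi(\operatorname{cl}L')$ for an affine map $\pi$ and a regular elementary set $L'\subseteq\mathbf R^p$ of width $r$.*

*Proof* Regard the inequalities of $Q_\nu$ as constraints of type (b). Also list among these constraints the condition $\lambda>0$ for every affine factor $\lambda$ of a denominator.

By John's theorem, the affine hull of $L\cap Q_\nu$ has coordinates in which this set becomes a set $L_\nu\subseteq\mathbf R^p$ that contains the open unit ball and lies in the ball of radius $p$. We express all data in these coordinates and pass to subsequences freely. In particular, we may assume that $L_\nu$ converges to a compact set $L_\infty$. The maps $\pi_\nu$ are bounded on the unit ball, so we may assume $\pi_\nu\to\pi$. Then $\pi(L_\infty)=K$.

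*The matrix constraint.* Since $A_\nu\succeq0$ on the unit ball, the kernel of $A_\nu(0)$ lies in the kernel of every $A_\nu(z)$. Remove this kernel, apply a congruence, and pad with an identity block. This gives an equivalent constraint of the same size with $A_\nu(0)=I$. Its coefficient matrices have norm at most one, so we may assume $A_\nu\to A$.

*The constraints of type (b).* The $i$-th constraint defines a convex set containing the open unit ball. Its gauge $\gamma_{i,\nu}$ is 1-Lipschitz and is invariant under translation by a subspace of codimension at most $r$. We may assume that these gauges converge locally uniformly to a gauge $\gamma_i$ with the same properties. Their graphs over the closed unit ball belong to one tame family, parametrized by affine maps $\mathbf R^p\to\mathbf R^r$. By (T3), $\gamma_i$ is tame. Thus $\gamma_i(z)<1$ is a constraint of type (b) with an open set $C_i$.

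*The rational constraints.* Scale each affine factor of a denominator to have value one at the origin. Its gradient then has norm at most one. Discard constraints whose numerator is zero, and scale the other numerators to have coefficient norm one. The degrees are bounded, so we obtain nonzero rational limits $\Phi_j$. Their denominators are positive on

$$G':=\{z\mid A(z)\succeq0,\ \gamma_i(z)<1\ \text{for all } i\},$$

because positivity was listed among the constraints of type (b).

For $0<t<1$, any segment in $tG'$ satisfies the constraints of types (a) and (b) of $L_\nu$ for large $\nu$. Hence $\Phi_j$ is convex on $tG'$, and by continuity on $G'$. It is nonpositive and not identically zero on the open unit ball, so convexity gives $\Phi_j(0)<0$.

Put $L'=\{z\in G'\mid\Phi_j(z)\le0\text{ for all }j\}$, and let $0<t<1$. If $z\in L'$, then $tz$ satisfies all limit constraints strictly, so $tz\in L_\nu$ for large $\nu$. Conversely, if $z_\nu\in L_\nu$ converges to $z$, then $tz_\nu\in L_\nu$ and $\gamma_i(tz)\le t$. Passing to the limit gives $tz\in L'$. Therefore $\operatorname{cl}L'=L_\infty$, and $L'$ is regular. □

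### 3.2 Moment bodies

For $k\ge1$ and $s\ge2$, let $\phi(w)=(w^\alpha)_{1\le|\alpha|\le s-1}$ be the vector of nonconstant monomials of degree less than $s$ in $w\in\mathbf R^k$. Define the *moment body*

$$M_{k,s}:=\Big\{\int\phi\,d\rho\ \Big|\ \rho\text{ is a probability measure on }\mathbf R^k,\ \int|w|^{2s}\,d\rho\le1\Big\}.$$

This set is convex. It is compact, because the bound on the $2s$-th moment makes the measures tight and $\phi$ uniformly integrable. Put

$$s_r:=7\quad\text{for } r\le5,\qquad s_r:=r+7\quad\text{for } r\ge6.$$

The next proof follows Scheiderer's idea [18] of extracting a sum of squares at a general point; see also [9]. In addition, it has to control the constraints of types (b) and (c).

**Theorem 2** *Let $k\ge2$ and $s\ge s_r$. If $M_{k,s}$ is a local limit of a closed convex set $E$, then $E$ has no explicit extended formulation of width $r$.*

*Proof* Taking marginals maps $M_{k,s}$ linearly onto $M_{2,s}$, so we may assume $k=2$. Suppose $E=\operatorname{cl}\pi(L)$ with $L$ elementary of width $r$.

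*Step 1: a regular formulation of minimal dimension.* Let $Q_\nu$ and $T_\nu$ be as in Definition 2. Strict feasibility implies that $\pi(L)\cap Q_\nu$ is dense in $E\cap Q_\nu$. Intersect $\pi^{-1}(Q_\nu)$ with a sufficiently large cube, and apply Proposition 1 along a subsequence of constant dimension. This shows that $M_{2,s}$ is an affine image of the closure of a regular set.

In particular, there are a regular set $L\subseteq\mathbf R^p$ of width $r$, an affine map $\pi$, and an open disc $W\subseteq\mathbf R^2$ with

$$\phi(W)\subseteq\pi(\operatorname{cl}L)\subseteq M_{2,s}.\tag{3}$$

Choose such a triple with $p$ minimal. By (T1) there is a tame map $\psi:W\to\operatorname{cl}L$ with $\pi\circ\psi=\phi$. By (T2), after shrinking $W$, both $\psi$ and $A(\psi)^{1/2}$ have any prescribed finite order of smoothness.

Let $\lambda$ be an affine factor of a denominator, and suppose that $\lambda\circ\psi$ vanishes on a disc. For large $\nu$, the sections $L\cap\{\lambda=1/\nu\}$ have dimension $p-1$. They converge to $\operatorname{cl}L\cap\{\lambda=0\}$, because $t\operatorname{cl}L\subseteq L$ for $0\le t<1$. Proposition 1 then gives a triple satisfying (3) in dimension $p-1$, a contradiction.

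We may therefore shrink $W$ until all factors of the denominators are positive on $\psi(W)$. Each $\Phi_j$ is then smooth near $\psi(W)$. By continuity, its Hessian is positive semidefinite on $\psi(W)$.

*Step 2: choice of a point.* Consider the following spaces of functions on $W$:

- the space $U$ spanned by $1$ and the entries of $A(\psi)^{1/2}$;
- for each $i$, the space spanned by $1$ and the coordinates of $B_i(\psi)$;
- for each $j$, the space spanned by $\Phi_j(\psi)$.

All spaces other than $U$ have dimension at most $r+1$. Shrink $W$ so that Lemma 1 of the Appendix applies to each space at every point of $W$. Shrink it once more so that each matrix

$$\Gamma_j(w):=D\psi(w)^\top\,\nabla^2\Phi_j(\psi(w))\,D\psi(w)$$

vanishes either everywhere or nowhere on $W$. Fix $\bar w\in W$, put $\bar z=\psi(\bar w)$, and define

$$\Delta_j(w):=\Phi_j(\psi(w))-\Phi_j(\bar z)-\nabla\Phi_j(\bar z)^\top(\psi(w)-\bar z)\ \ge0.$$

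If $\Gamma_j\equiv0$, positive semidefiniteness gives $\nabla^2\Phi_j(\psi)\,D\psi\equiv0$. Then $\nabla\Phi_j(\psi)$ is constant, and differentiating $\Delta_j$ shows that $\Delta_j\equiv0$. Otherwise $\Gamma_j(\bar w)\ne0$ and, locally uniformly in $\omega$,

$$\Delta_j(\bar w+\delta\omega)=\tfrac12\delta^2\big(\omega^\top\Gamma_j(\bar w)\omega+o(1)\big)\qquad(\delta\to0).\tag{4}$$

*Step 3: certificates.* Let $P\ge0$ be a polynomial on $\mathbf R^2$ of degree less than $s$ with $P(0)=0$, and let $\delta>0$. By (3), there is an affine function $\ell\ge0$ on $L$ with

$$\ell(\psi(w))=P\big((w-\bar w)/\delta\big).$$

In particular, $\ell(\bar z)=0$. The origin is a Slater point, so there are multipliers $\beta_j\ge0$ such that $\Psi:=\ell+\sum_j\beta_j\Phi_j$ is nonnegative on $G$. Since $\Phi_j(\bar z)\le0$, we have $\Psi(\bar z)=0$. Hence $h(z):=\nabla\Psi(\bar z)^\top(z-\bar z)$ is nonnegative on $G$.

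The origin is interior to each of the sets whose intersection is $G$. The normal cone of $\operatorname{cl}G$ at $\bar z$ is therefore the sum of the normal cones of their closures [16, Cor. 23.8.1]. Thus $h=h_0+\sum_ih_i$ with affine functions $h_0\ge0$ on $\{A\succeq0\}$ and $h_i\ge0$ on $B_i^{-1}(C_i)$. Being bounded below on $B_i^{-1}(C_i)$, each $h_i$ is an affine function of $B_i(z)$. Semidefinite duality gives $h_0=c+\operatorname{tr}(ZA)$ with $c\ge0$ and $Z\succeq0$. Altogether, on $W$,

$$P\Big(\frac{w-\bar w}{\delta}\Big)=c+\big\|Z^{1/2}A(\psi)^{1/2}\big\|_F^2+\sum_ih_i(\psi)+\sum_j\beta_j\big(-\Phi_j(\psi)\big)+\sum_j\beta_j\Delta_j.\tag{5}$$

Every term on the right is nonnegative.

Substitute $w=\bar w+\delta\omega$ and let $\delta\to0$. The coefficients in (5) depend on $\delta$, but the number of terms does not, and each term is bounded by $P(\omega)$. We pass to a subsequence.

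The first two terms are a sum of a fixed number of squares of elements of $U$. By Lemma 1, they converge to a sum of squares of polynomials. By the same lemma, the next two sums converge to a polynomial of degree at most $r$, which is nonnegative on $\mathbf R^2$. If $\Delta_j\not\equiv0$, then (4) shows that $\beta_j\delta^2$ is bounded, so the last sum converges to a positive semidefinite quadratic form. Consequently,

$$P=\sigma+R,\qquad \sigma\text{ a sum of squares},\quad R\ge0,\quad\deg R\le r.\tag{6}$$

*Step 4: the contradiction.* The Motzkin polynomial $m(a,b)=a^4b^2+a^2b^4-3a^2b^2+1$ is nonnegative, vanishes at $(1,1)$, and is not a sum of squares [15]. Take

$$P(\omega)=\omega_1^{2t}\,m(\omega_1+1,\omega_2+1),$$

with $t=0$ if $r\le5$ and $t=\lfloor r/2\rfloor$ otherwise. Then $P(0)=0$ and $\deg P<s_r$. Moreover, $P$ is not a sum of squares, since $\omega_1^t$ would divide every polynomial being squared.

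If $r\le5$, the nonnegative polynomial $R$ has degree at most four. By Hilbert's theorem, every nonnegative bivariate polynomial of degree at most four is a sum of squares [15]. If $r\ge6$, then $0\le R\le P=O(|\omega|^{r+1})$ near the origin, so $R=0$. In both cases (6) makes $P$ a sum of squares, a contradiction. □

## 4 Convex envelopes without explicit extended formulations

### 4.1 Functions with a valley

**Definition 3** Let $f_0(x,y)\ge0$ be smooth near $(0,y^0)\in\mathbf R^k\times\mathbf R^{n-k}$. We say that $f_0$ has a *valley of type $(k,s)$* at this point if the following hold.

1. There is a smooth map $\zeta_0$ with $\zeta_0(0)=y^0$ and $f_0(x,\zeta_0(x))=0$ near $x=0$.
2. The Hessian $\nabla_y^2f_0(0,y^0)$ is positive definite.
3. Every polynomial in $x$ of degree at most $2s$ is the Taylor polynomial of order $2s$ at the origin of $a(x,\zeta_0(x))$, for some affine function $a$ on $\mathbf R^n$.

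*Example 1* Take one variable $v_\alpha$ for each $\alpha\in\mathbf Z_{\ge0}^k$ with $1\le|\alpha|\le2s$. Put $x_i=v_{e_i}$, and let $y$ consist of the other variables. For each $\alpha$ with $|\alpha|\ge2$, choose an index $i(\alpha)$ in its support. The quartic

$$f_0=\sum_{2\le|\alpha|\le2s}\big(v_\alpha-x_{i(\alpha)}\,v_{\alpha-e_{i(\alpha)}}\big)^2$$

vanishes where $v_\alpha=x^\alpha$ for all $\alpha$, and $\nabla_y^2f_0(0)=2I$. It therefore has a valley of type $(k,s)$ at the origin. The number of variables is

$$n_{k,s}:=\binom{2s+k}{k}-1.$$

In particular, $n_{2,7}=119$.

The next theorem is the central step. A perturbation of $f_0$ need not have a valley, but its envelope still has the moment body as a local limit.

**Theorem 3** *Let $f_0$ have a valley of type $(k,s)$ at $(0,y^0)$. There are a box $X\times Y$ around this point and a neighborhood $\mathcal N$ of $f_0$ in $C^{2s+2}(X\times Y)$ such that every $f\in\mathcal N$ is strongly convex in $y$ and has $M_{k,s}$ as a local limit of $E_f$.*

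*Proof* Let $\mathcal P$ be the space of polynomials in $x$ of degree at most $2s$, with any norm. For a function $g$ of $x$, write $Jg\in\mathcal P$ for its Taylor polynomial at the origin. Choose a linear map $q\mapsto a_q$ from $\mathcal P$ to the affine functions such that $J[a_q(\cdot,\zeta_0)]=q$. Put $q^*=|x|^{2s}$.

Choose first $Y$ and then $X$ so small that $\nabla^2_yf_0\succ0$ on $X\times Y$, that $\zeta_0(X)\subseteq\operatorname{int}Y$, and that

$$a_{q^*}(x,\zeta_0(x))\ge\tfrac34|x|^{2s}\qquad(x\in X).\tag{7}$$

Let $\mathcal N$ be the open ball of radius $\theta^2$ around $f_0$, where $\theta>0$ is small, and let $f\in\mathcal N$. For small $\theta$, the function $f$ is strongly convex in $y$.

*Step 1: cancelling the perturbation.* The implied constants in this step do not depend on $\theta$ or $f$. Let $q$ range over the closed ball of radius $\theta$ around $\theta q^*$, and put

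$$g_q(x):=\min_{y\in Y}\,(f+a_q)(x,y).$$

The function $e=f-f_0+a_q$ has $C^{2s+2}$-norm $O(\theta)$. Lemma 2 of the Appendix gives

$$\|g_q-a_q(\cdot,\zeta_0)\|_{C^{2s+1}}=O(\theta^2).\tag{8}$$

It also shows that $q\mapsto Jg_q$ is continuous. By (8), $Jg_q=q+O(\theta^2)$. For small $\theta$, the map $q\mapsto\theta q^*+q-Jg_q$ thus sends the ball into itself. Brouwer's theorem yields a point $q$ with

$$Jg_q=\theta q^*,\qquad q=\theta q^*+O(\theta^2).$$

Fix this $q$. Put $g=g_q/\theta$ and $\tilde f=(f+a_q)/\theta$, and let $\zeta(x)$ be the minimizer of $\tilde f(x,\cdot)$.

The function $g-a_{q^*}(\cdot,\zeta_0)$ has vanishing Taylor polynomial of order $2s$. By (8), its $C^{2s+1}$-norm is $O(\theta)$. Taylor's theorem and (7) give, for small $\theta$,

$$g(x)=|x|^{2s}+O(|x|^{2s+1}),\qquad g(x)\ge\tfrac12|x|^{2s}\qquad(x\in X).\tag{9}$$

By Lemma 2, $\|\zeta-\zeta_0\|_{C^{2s+1}}=O(\theta)$. The linear map $q'\mapsto J[a_{q'}(\cdot,\zeta)]$ on $\mathcal P$ is therefore invertible for small $\theta$. We now fix $\theta$. From here on, constants may depend on $\theta$ and $f$.

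*Step 2: affine functions that imitate monomials.* By this invertibility, there are affine functions $b_\alpha$, $1\le|\alpha|\le s-1$, with

$$b_\alpha(x,\zeta(x))=x^\alpha+O(|x|^{2s+1}).$$

Strong convexity gives $\tilde f(x,y)\ge g(x)+c|y-\zeta(x)|^2$ for some $c>0$. Together with (9), this yields on all of $X\times Y$

$$|b_\alpha(x,y)-x^\alpha|\le C\big(|x|^s+|y-\zeta(x)|\big)\le C'\sqrt{\tilde f(x,y)}.\tag{10}$$

*Step 3: rescaling.* For $0<\varepsilon<1$, define

$$Q_\varepsilon=\{(x,y,\mu)\mid\mu+a_q(x,y)\le\theta\varepsilon^{2s}\},\qquad T_\varepsilon(x,y,\mu)=\big(\varepsilon^{-|\alpha|}b_\alpha(x,y)\big)_\alpha.$$

The set $E_f\cap Q_\varepsilon$ is compact. The point of the graph of $f$ over $(0,\zeta(0))$ satisfies the inequality strictly.

The points of $T_\varepsilon(E_f\cap Q_\varepsilon)$ are exactly the vectors $\int T_\varepsilon\,d\eta$, where $\eta$ is a finitely supported probability measure on $X\times Y$ with $\int\tilde f\,d\eta\le\varepsilon^{2s}$. Let $\rho_\varepsilon$ be the distribution of $w=x/\varepsilon$ under such a measure. Since $|\alpha|\le s-1$, (10) and Jensen's inequality give

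$$\int T_\varepsilon\,d\eta=\int\phi\,d\rho_\varepsilon+O(\varepsilon),\qquad \int\varepsilon^{-2s}g(\varepsilon w)\,d\rho_\varepsilon\le1.\tag{11}$$

By (9), the last integrand is at least $\frac12|w|^{2s}$ and converges locally uniformly to $|w|^{2s}$. The sets $T_\varepsilon(E_f\cap Q_\varepsilon)$ are therefore uniformly bounded. Moreover, any sequence of measures $\rho_\varepsilon$ with $\varepsilon\to0$ has a weakly convergent subsequence. Its limit $\rho$ satisfies $\int|w|^{2s}d\rho\le1$, and the integrals of $\phi$ converge. Hence every cluster point of the sets $T_\varepsilon(E_f\cap Q_\varepsilon)$ lies in $M_{k,s}$.

Conversely, the moment vectors of finitely supported measures $\rho$ with $\int|w|^{2s}d\rho<1$ are dense in $M_{k,s}$. Given such a measure, move each atom $w$ to $(\varepsilon w,\zeta(\varepsilon w))$. By (9), the resulting measure $\eta$ is admissible for small $\varepsilon$. By (11), $\int T_\varepsilon\,d\eta\to\int\phi\,d\rho$.

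Thus $T_\varepsilon(E_f\cap Q_\varepsilon)\to M_{k,s}$. □

**Theorem 4** *Let $r\ge1$, $d\ge4$ and $n\ge s_r(2s_r+3)$, and let $[l,u]\subseteq\mathbf R^n$ be any box. The space of polynomials of degree at most $d$ contains a nonempty open set whose members $f$ have the following properties.*

1. *The set $E_f$ has no explicit extended formulation of width $r$.*
2. *On $[l,u]$, the function $f$ is strongly convex in the last $n-2$ variables.*

*In particular, for $n\ge119$ there is such an open set for which no formulation by linear matrix inequalities, exponential cones and power cones exists.*

*Proof* Take Example 1 with $k=2$ and $s=s_r$. It has $s_r(2s_r+3)$ variables. Adding squares of new $y$-variables gives a quartic in $n$ variables with a valley of the same type. Apply Theorems 3 and 2, and map $X\times Y$ onto $[l,u]$ by a coordinate-wise affine transformation. The polynomials of degree at most $d$ in $\mathcal N$ form an open set that contains $f_0$. □

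### 4.2 Random polynomials

A box of high dimension has many faces of a given dimension. By Remark 1, it suffices that the restriction of $f$ to one of them falls into the open set of Theorem 3.

**Theorem 5** *Fix $d\ge4$, $k\ge1$ and $s\ge2$. Let $f=\sum_{|\alpha|\le d}c_\alpha x^\alpha$ be a polynomial in $n$ variables whose coefficients are independent and have a common distribution that does not depend on $n$. Then $M_{k,s}$ is a local limit of $E_f$*

1. *with probability at least $1-Ce^{-cn}$, for constants $C,c>0$, if the box is $[0,1]^n$ and the distribution has support $\mathbf R$;*
2. *with probability $1-o(1)$ as $n\to\infty$, if the box is $[-1,1]^n$ and the distribution is standard Gaussian.*

*For every fixed $r$, bounds of the same form hold for the probability that $E_f$ has no explicit extended formulation of width $r$.*

*Proof* Put $m=n_{k,s}$. By Example 1 and Theorem 3, there are bounded open intervals $I_\alpha$, $1\le|\alpha|\le d$, with the following property. If an $m$-variate polynomial of degree at most $d$ has its nonconstant coefficients in these intervals, then the epigraph of its envelope over the relevant $m$-cube has $M_{k,s}$ as a local limit. The constant term is irrelevant. It suffices to find a face on which $f$ restricts to such a polynomial.

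(1) Choose $\lfloor n/m\rfloor$ disjoint blocks of $m$ variables. For each block, set all other variables to zero. The nonconstant coefficients of these restrictions are independent. Each block succeeds with a fixed probability $\vartheta>0$, so all blocks fail with probability $(1-\vartheta)^{\lfloor n/m\rfloor}$.

(2) Fix one block, put $n'=n-m$, and set the other variables to $\sigma\in\{-1,1\}^{n'}$. The restriction has coefficients

$$c_\alpha(\sigma)=\sum_{|\beta|\le d-|\alpha|}c_{(\alpha,\beta)}\,\sigma^\beta.$$

These Gaussian processes are independent for different $\alpha$. For $j=d-|\alpha|\ge1$, the variance of $c_\alpha(\sigma)$ is $N_j=\binom{n'+j}{j}$. Put $\tau=\sigma^\top\sigma'/n'$. All but $O(n^{j-1})$ of the monomials $\sigma^\beta$ are square-free of degree $j$. Hence the correlation of $c_\alpha(\sigma)$ and $c_\alpha(\sigma')$ is $\tau^j+O(1/n)$.

Let $\mathcal A_\sigma$ be the event that $c_\alpha(\sigma)\in I_\alpha$ for all $1\le|\alpha|<d$. Its probability is

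$$p_n=(1+o(1))\prod_{1\le|\alpha|<d}\frac{|I_\alpha|}{\sqrt{2\pi N_{d-|\alpha|}}}\ \ge\ n^{-O(1)}.$$

If $|\tau|\le n^{-1/3}$, bounding each bivariate Gaussian density by its maximum gives $\Pr(\mathcal A_\sigma\cap\mathcal A_{\sigma'})\le(1+o(1))p_n^2$. By Hoeffding's inequality, the other pairs $(\sigma,\sigma')$ form a fraction $e^{-\Omega(n^{1/3})}=o(p_n^2)$ of all pairs. Chebyshev's inequality now shows that some $\mathcal A_\sigma$ occurs with probability $1-o(1)$.

Apply this to a fixed number $b$ of disjoint blocks. The coefficients with $|\alpha|=d$ do not depend on $\sigma$ and are independent between blocks. For each block, they lie in their intervals with a fixed probability $\vartheta'>0$. The failure probability is thus at most $(1-\vartheta')^b+o(1)$, and $b$ is arbitrary.

The last assertion follows from Theorem 2 with $k=2$ and $s=s_r$. □

Moment bodies contain all compact convex semialgebraic sets, in the following sense.

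**Corollary 1** *Let $K$ be a fixed nonempty compact convex semialgebraic set. In either model of Theorem 5, with probability tending to one as $n\to\infty$, the set $K$ is an affine image of an exposed face of a local limit of $E_f$.*

*Proof* A closed semialgebraic set is a finite union of sets $\{x\mid g_{ij}(x)\ge0\text{ for all }j\}$ with polynomials $g_{ij}$ [6, Thm. 2.7.2]. We may use the same number of inequalities for each $i$. Hence $K$ is a projection of the compact real algebraic set

$$Z=\bigcup_i\{(x,t)\mid t_j^2=g_{ij}(x)\text{ for all }j\}\subseteq\mathbf R^k.$$

Scale $Z$ into the unit ball, write it as the zero set of a polynomial $q\ge0$, and take $s>\deg q$. The face $\int q\,d\rho=0$ of $M_{k,s}$ consists of the moment vectors of all probability measures on $Z$. Its projection onto the first moments is $\operatorname{conv}Z$, which maps affinely onto $K$. Now apply Theorem 5. □

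### 4.3 Comparison with available results

The polynomials in Theorem 4 have the form $f(x,y)$ with $x\in\mathbf R^2$ and are strongly convex in $y$. They satisfy the assumptions of Class 2 in [5], except for component-wise concavity in two variables. Hence that assumption cannot be replaced by any genericity condition. On the other hand, polynomials with negative definite Hessian on the box form an open set and have polyhedral envelopes. So in Theorem 5 the probability that no formulation exists is less than one for every $n$.

Averkov [3] and Saunderson [17] excluded formulations built only from small matrix inequalities, or only from cones without long chains of faces. Theorem 2 permits matrix inequalities of arbitrary size together with low-dimensional constraints.

*Remark 2* Finite branching does not remove the obstruction. Suppose that $[l,u]$ is divided into finitely many boxes, and that the envelope over each has an explicit extended formulation of width $r$. Homogenize the $i$-th formulation with a new variable $t_i>0$, replace each $\Phi(z)$ by $t_i\Phi(z/t_i)$, and require $\sum_it_i=1$. This gives a formulation of width $r+1$ for the closed convex hull of the union, which is $E_f$. Thus, if width $r+1$ is impossible for $E_f$, every finite subdivision contains a box for which width $r$ is impossible.

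We have not optimized the number 119, and Theorem 5 is purely asymptotic. Envelopes of univariate polynomials always have second-order cone formulations [19]. We do not determine the smallest $n$ for which Theorem 4 holds, nor whether a single nonconvex variable suffices.

## 5 The molecular distance geometry problem

The computations in [5] concern the quartic

$$f(\xi)=\sum_{\{i,j\}\in\mathcal E}\big(\|\xi^i-\xi^j\|^2-d_{ij}^2\big)^2,\qquad \xi^i\in\mathbf R^3,\tag{12}$$

where $\mathcal E$ is the edge set of a graph of atoms. The relaxations in [5] treat its expansion term by term. For the whole function, an explicit formulation need not exist, even for generic distances.

**Theorem 6** *For every $r$, there are a graph, a box, and a nonempty open set of distance vectors $(d_{ij})$ such that, for the function (12), the set $E_f$ has no explicit extended formulation of width $r$.*

*Proof* We construct a valley of type $(3,s)$ with $s=s_r$. Start with one atom $x$ near the origin. A *link* consists of a moving atom $y$ and two fixed atoms $a,b$, with edges from $y$ to $x$, $a$ and $b$. The distances are those attained at $x=0$ and $y=y^0$, where $y^0$, $y^0-a$ and $y^0-b$ are linearly independent. Near this position, the three distance equations have an analytic solution $y=\zeta(x)$. The three corresponding terms of (12) have a positive definite Hessian in $y$.

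Let $\mathcal T$ be the span of the affine functions of $x$ and of the Taylor polynomials of order $2s$ of the coordinates of all such maps $\zeta$. This space is finite-dimensional and hence closed. We claim that it contains every polynomial of degree at most $2s$.

The fixed atoms confine $y$ to a circle. Every circle through $y^0$ whose tangent there is not orthogonal to $y^0$ can occur. As the radius tends to infinity with the tangent fixed, the implicit function theorem shows that the Taylor polynomials converge to those obtained by confining $y$ to the tangent line.

Write this line as $p+\mathbf Rv$ with $|v|=1$ and $p\perp v$, and let $\varrho>|p|$ be the prescribed distance between $x$ and $y$. For the line, we obtain

$$v^\top\zeta(x)=v^\top x+\sqrt{\varrho^2-|x-p|^2+(v^\top x)^2}.$$

Given $c\in\mathbf R^3$, choose $v\perp c$, $p=tc$ and $\varrho^2=|p|^2+2t$. Divide the square root by $\sqrt{2t}$ and let $t\to\infty$. It follows that $\mathcal T$ contains the Taylor polynomial of $\sqrt{1+c^\top x}$, namely

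$$\sum_{j=0}^{2s}\binom{1/2}{j}(c^\top x)^j.$$

As a polynomial in $c$, this has a nonzero multiple of $x^\alpha$ as its coefficient of $c^\alpha$, for every $|\alpha|\le2s$. The claim follows.

Finitely many links suffice to span $\mathcal T$. Attach them all to $x$. With the fixed atoms held in place, (12) has a valley of type $(3,s)$. Use the box of Theorem 3 for the moving atoms, and give each fixed atom a box that has its position as a vertex. On the face where the fixed atoms are in place, small changes of the distances keep the function in $\mathcal N$. Theorem 3, Remark 1 and Theorem 2 complete the proof. □

## Appendix

The first lemma describes the rescaling limits of a finite-dimensional function space at a general point.

**Lemma 1** *Let $V$ be a space of $C^{t+1}$ functions on an open disc $W\subseteq\mathbf R^2$, with $\dim V\le t+1$. There is a disc $W'\subseteq W$ such that the following holds for every $\bar w\in W'$. If $\delta_\nu\downarrow0$, $v_\nu\in V$, and the functions $\omega\mapsto v_\nu(\bar w+\delta_\nu\omega)$ are uniformly bounded on the unit disc, then a subsequence of them converges locally uniformly on $\mathbf R^2$ to a polynomial of degree at most $t$.*

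*Proof* For $0\le j\le t+1$, let $V_j(w)$ consist of the elements of $V$ whose derivatives of order at most $j$ vanish at $w$. Put $V_{-1}(w)=V$. By semicontinuity of rank, all these spaces have constant dimension on some disc $W'$. Since $\dim V\le t+1$, there is an index $-1\le j\le t$ with $V_j(w)=V_{j+1}(w)$ on $W'$.

Locally, $V_j(w)$ has a basis of $C^1$ sections $w\mapsto v_w\in V$. Differentiate the identities $(\partial^\alpha v_w)(w)=0$, $|\alpha|\le j$, with respect to $w_i$. Since $v_w\in V_{j+1}(w)$, this gives $\partial v_w/\partial w_i\in V_j(w)$. Hence the subspace $V_j(w)=V_{j+1}(w)$ does not depend on $w\in W'$, and its elements vanish on $W'$.

After restricting $V$ to $W'$, each element is therefore determined by its Taylor polynomial of order $t$ at any point $\bar w\in W'$. Let $P_\nu$ be the Taylor polynomial of order $t$ of $\omega\mapsto v_\nu(\bar w+\delta_\nu\omega)$ at the origin. For fixed norms on the two finite-dimensional spaces, we obtain $\|v_\nu\|\le C\delta_\nu^{-t}\|P_\nu\|$. On any fixed disc, the Taylor remainder is

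$$O(\delta_\nu^{t+1}\|v_\nu\|)=O(\delta_\nu\|P_\nu\|).$$

Boundedness on the unit disc thus implies that the $P_\nu$ are bounded and that the remainders tend to zero. Any convergent subsequence of the $P_\nu$ proves the claim. □

The second lemma is a perturbation estimate for partial minimization.

**Lemma 2** *Let $f_0\ge0$ be smooth on a box $X\times Y$, with $\nabla^2_yf_0\succ0$. Let $\zeta_0:X\to\operatorname{int}Y$ be smooth with $f_0(x,\zeta_0(x))=0$, and let $\kappa\ge1$. If $\|e\|:=\|e\|_{C^{\kappa+1}}$ is small enough, then $f_0+e$ is strongly convex in $y$. Its minimizer $\zeta_e(x)$ over $Y$ and its minimum $g_e(x)$ satisfy*

$$\|\zeta_e-\zeta_0\|_{C^\kappa}=O(\|e\|),\qquad \|g_e-e(\cdot,\zeta_0)\|_{C^\kappa}=O(\|e\|^2).$$

*When a small affine function is added to $e$, the derivatives of $g_e$ of order at most $\kappa$ depend continuously on its coefficients.*

*Proof* Strong convexity persists, with a uniform modulus, under perturbations that are small in $C^2$. Since $\nabla_yf_0(x,\zeta_0(x))=0$, the difference $\chi=\zeta_e-\zeta_0$ satisfies $|\chi|=O(\|e\|)$. In particular, the minimizer lies in the interior of $Y$. By the implicit function theorem, it is jointly $C^\kappa$ in $x$ and the coefficients of an added affine function. This proves the last assertion.

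The stationarity condition can be written as $\chi=R(x,\chi)$, where

$$R(x,\chi)=-\Big(\int_0^1\nabla_y^2f_0(x,\zeta_0+t\chi)\,dt\Big)^{-1}\nabla_ye(x,\zeta_0+\chi).$$

The $C^\kappa$-norm of $R$ is $O(\|e\|)$. Differentiating the equation expresses $(I-\partial_\chi R)\,\partial^\alpha\chi$ as a sum of terms, each of which is a derivative of $R$ multiplied by derivatives of $\chi$ of order less than $|\alpha|$. Induction on $|\alpha|$ gives $\|\chi\|_{C^\kappa}=O(\|e\|)$.

Finally, Taylor's formula gives

$$g_e-e(\cdot,\zeta_0)=\chi^\top\Big(\int_0^1(1-t)\,\nabla_y^2f_0(x,\zeta_0+t\chi)\,dt\Big)\chi+\chi^\top\int_0^1\nabla_ye(x,\zeta_0+t\chi)\,dt.$$

Both terms have $C^\kappa$-norm $O(\|e\|^2)$. □
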